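# A matched filter theorem for detection of overlapping peaks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy with which overlapping peaks can be detected is determined for domains of any dimension $d$. Assuming peaks of known shape with unknown amplitudes, Poisson locations of intensity $\rho$ and stationary Gaussian noise, it is shown that the neighbors of a typical peak use up the best frequency band of volume $(d+1)\rho$. The peak can be located only as well as the signal-to-noise ratio beyond that band allows. When the tolerance on location is coarser than this limit, the fit with the fewest peaks has false discovery rate tending to zero and power tending to one, however fast the search space grows. When it is finer, no procedure does better than one that ignores the data. The limit is obtained up to constant factors for smooth enough peaks with power-law spectra, and with its exact exponent for Gaussian peaks. In one dimension, it is attained for these shapes by a convex program.

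## 1. Introduction

A persistent difficulty in detecting peaks in spectra, images and electrical recordings is that real peaks overlap. Most theory treats each peak as if it stood alone, so that the only obstacle is noise. In a crowded signal the other peaks, whose number, locations and amplitudes are unknown, are a second obstacle. This paper determines how accurately a typical peak can be found in the presence of both.

Schwartzman, Gavrilov and Adler (2011) treated peak detection as multiple testing of the local maxima of smoothed data, and measured performance by false discovery rate (FDR) and power. Their theory needs peaks with disjoint supports and a signal strength $a$ with $(\log L)/a^2\to0$, where $L$ is the length of the domain. They argued informally that the best kernel is the matched filter, and noted that their notion of power does not register whether overlapping peaks are told apart. The extension to higher dimensions [Cheng and Schwartzman (2017)] and recent inference on peak locations [Green and Taylor (2025)] also assume separated peaks.

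In applications the obstacle is known as confusion. Astronomers regard about one source per thirty beams as the limit for measuring individual sources [Hogg (2001)]. Chromatographers count the components that happen to fall apart from their neighbors [Davis and Giddings (1983)]. Numerical work on gravitational wave sources suggests that errors grow exponentially with the number of overlapping signals [Crowder and Cornish (2004)].

The closest mathematical results are in the theory of super-resolution. Stable recovery is known under a minimum separation [Candès and Fernandez-Granda (2014), Moitra (2015)], and under a bound on the number of sources in every window [Donoho (1992), Morgenshtern and Candès (2016)]. Without such conditions, the available bounds deteriorate with the total number of sources or with the size of the worst cluster [Batenkov, Goldman and Yomdin (2021), Demanet and Nguyen (2015), Kurmanbek and Robeva (2022)]. Randomly placed peaks in a large domain form arbitrarily bad clusters, so these results do not give the accuracy for a typical peak.

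This article considers Poisson locations and allows a vanishing fraction of errors. The procedure has three steps:

1. *Whitening*: pass to Fourier coefficients with unit noise variance.
2. *Candidate fits*: find the trains of peaks whose residuals are compatible with noise.
3. *Selection*: report the candidate with the fewest peaks.

Each peak has $d+1$ unknown parameters, so there are $(d+1)\rho$ unknowns per unit volume. We show that if the signal-to-noise ratio (SNR) is much larger than $1/r$ on a frequency band of volume greater than $(d+1)\rho$, then almost every peak is found to within $r$. Conversely, if the SNR is much smaller than $1/r$ outside a band of volume less than $(d+1)\rho$, then no procedure succeeds, even if the data inside the band are free of noise. For Gaussian peaks of width $b$ on the line, the resulting accuracy is $a^{-1}\exp(2\pi^2b^2\rho^2)$ to first order in the exponent, compared with $a^{-1}$ for an isolated peak.

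Counting parameters is familiar from noiseless sampling at the rate of innovation [Vetterli, Marziliano and Blu (2002)], from generic identifiability in algebraic geometry [Alexander and Hirschowitz (1995), Massarenti and Mella (2022)], and from compressed sensing with random matrices [Wu and Verdú (2012)]. The difficulty here is to obtain bounds that survive noise, for a fixed convolution, as the number of peaks tends to infinity.

The proofs borrow several ideas. The dimension counts follow Landau (1967); see Seip and Ulanovskii (1997) and Bass and Gröchenig (2010) for band-limited functions on random sets. The identification step is a quantitative analogue of the tangent space arguments used for secant varieties. Poorly fitted peaks are removed by an annihilating filter, as in Prony's method. The convex program is analyzed with squared polynomials, as in de Castro and Gamboa (2012).

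## 2. Theory

### 2.1. The model

Let $U=[-L/2,L/2)^d$ have periodic boundary, and write $n=L^d$. We observe

$$y(t)=a\sum_{j=1}^J\theta_jh(t-\tau_j)+z(t),\qquad t\in U. \tag{1}$$

The peak shape $h$ is a known real integrable function, periodized over $U$. The locations $\tau_j$ form a Poisson process of intensity $\rho$. The relative amplitudes $\theta_j$ are i.i.d. and independent of the locations, with a density on $[1,A]$ that is bounded away from zero and infinity. The constants $a>0$ and $A>1$ are known. The noise $z$ is an independent, centered, stationary Gaussian field, possibly white, with known spectrum $\sigma^2(\xi)>0$.

A *configuration* is a finite sum of point masses in $U$ with weights in $[1,A]$. The true configuration is $\nu=\sum_j\theta_j\delta_{\tau_j}$. For a measure $\nu'$ and a frequency $\xi\in L^{-1}\mathbb Z^d$, put

$$X_{\nu'}(\xi)=n^{-1/2}\int e^{-2\pi i\xi\cdot t}\,d\nu'(t).$$

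Dividing the Fourier coefficients of $y$ by $\sigma(\xi)$ and removing the phase of $\hat h(\xi)$ gives the equivalent data

$$Y(\xi)=s(\xi)X_\nu(\xi)+Z(\xi),\qquad s(\xi)=a|\hat h(\xi)|/\sigma(\xi), \tag{2}$$

where the $Z(\xi)$ are the Fourier coefficients of standard real white noise. We call $s$ the SNR spectrum. Sums over $\xi$ always run over $L^{-1}\mathbb Z^d$. A *band* is a bounded set $\Omega=-\Omega\subset\mathbb R^d$, and $|\Omega|$ is its volume.

### 2.2. The algorithm

**Algorithm 1** (Fewest peaks).

1. *Whitening*: compute (2).
2. *Candidate fits*: let $m_\omega$ be the number of frequencies with $|\xi|\le\omega$. Call a nonnegative measure $\nu'$ *acceptable* if
$$\sum_{|\xi|\le\omega}|Y(\xi)-s(\xi)X_{\nu'}(\xi)|^2\le2m_\omega+\log L\qquad\text{for all }\omega>0. \tag{3}$$
3. *Selection*: choose an acceptable configuration $\hat\nu$ with the fewest atoms and report their locations. Report nothing if there is none.

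Ties may be broken in any measurable way. The algorithm does not use $\rho$ or the amplitude density.

### 2.3. Error definitions

When peaks overlap, every point may lie in the support of some peak, so errors must be defined through locations. Fix a tolerance $r>0$ and suppose that a procedure reports $R$ points. Let $W$ be the size of the largest one-to-one matching of reported points with true locations at distance at most $r$. Define

$$\mathrm{FDR}=\mathrm E\left[\frac{R-W}{R\vee1}\right],\qquad \mathrm{Power}=\mathrm E\left[\frac{W}{J\vee1}\right]. \tag{4}$$

One report cannot account for two peaks, and a second report of the same peak is false.

### 2.4. FDR and power

Consider the following conditions.

**(C1)** The model of Section 2.1 holds with $d$, $\rho$ and the amplitude law fixed, while $L\to\infty$ and $r\to0$. The spectrum $s$ may depend on $L$ in any way.

**(C2)** For some fixed open band $\Omega$ with $|\Omega|>(d+1)\rho$,
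$$r\inf_{\xi\in\Omega}s(\xi)\to\infty.$$

**Theorem 2.** *Under* (C1) *and* (C2), *Algorithm 1 satisfies* $\mathrm{FDR}\to0$ *and* $\mathrm{Power}\to1$.

The proof is in Section 4.2. The algorithm needs neither $\Omega$ nor $r$, and there is no restriction on the growth of $L$. The domain may therefore contain many clusters that cannot be resolved. The proof shows that they do not spoil the accuracy for the other peaks.

### 2.5. The limit of detection

The complementary condition is the following.

**(C3)** For some fixed compact band $\Omega$ with $|\Omega|<(d+1)\rho$,
$$\frac{r^2}{n}\sum_{\xi\notin\Omega}(1+|\xi|^2)\,s(\xi)^2\to0.$$

**Theorem 3.** *Under* (C1) *and* (C3), *every sequence of procedures satisfies*
$$\limsup\,(\mathrm{Power}-\mathrm{FDR})\le0.$$
*The procedures may be randomized and may use $\rho$, $r$ and the amplitude law.*

The proof is in Section 4.4. Nothing is assumed about $s$ inside $\Omega$. The bound can be attained without looking at the data, by reporting a very fine grid with probability $\alpha$ and nothing otherwise.

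### 2.6. A convex version

Step 3 of Algorithm 1 is a nonconvex search. The acceptable measures, however, form a convex set, and any one of them can be used if the band is wide enough. Write $B_\gamma(t)$ for the closed ball of radius $\gamma$ about $t$.

**Algorithm 4** (Nonnegative fit).

1. *Fit*: find any acceptable measure $\hat\nu$. Report nothing if there is none.
2. *Candidate peaks*: among the points $t$ with $\hat\nu(B_\gamma(t))\ge1/2$, choose a maximal set with mutual distances greater than $4\gamma$.
3. *Locations*: for each chosen $t$, report the centroid of $\hat\nu$ on $B_{3\gamma}(t)$.

**Theorem 5.** *Suppose that* (C1) *holds, and that* (C2) *holds with a convex band satisfying $|\Omega|>2^d\rho$. Then Algorithm 4 satisfies*
$$\lim_{\gamma\to0}\limsup_{L\to\infty}\,(\mathrm{FDR}+1-\mathrm{Power})=0.$$

The proof is in Section 4.3. For $d=1$ we have $2^d=d+1$, so nothing is lost when $s$ decreases with $|\xi|$.

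### 2.7. The matched filter under crowding

For an isolated peak, the information about location is proportional to $\int|\xi|^2s(\xi)^2d\xi$, and the matched filter extracts it at high SNR. Condition (C3) involves essentially the same integral, with a band of volume almost $(d+1)\rho$ deleted.

To let $\rho$ vary with $L$, measure length in units of $\rho^{-1/d}$. This gives model (2) with intensity one and

$$L'=\rho^{1/d}L,\qquad r'=\rho^{1/d}r,\qquad s'(\xi)=\rho^{1/2}s(\rho^{1/d}\xi). \tag{5}$$

In the examples the algorithms are run in these units, with $L'\to\infty$ and $r'\to0$. A tolerance is called *attainable* when Theorem 2 applies and *unattainable* when Theorem 3 applies.

**Example 6** (Fixed shape and intensity). Let $h$, $\sigma$ and $\rho$ be fixed and $a\to\infty$. Suppose that $\hat h/\sigma$ is continuous and $O(|\xi|^{-k})$ for some $k>1+d/2$. If $|\{\hat h\ne0\}|>(d+1)\rho$, then $r$ is attainable when $ra\to\infty$ and unattainable when $ra\to0$. For nonzero peaks with compact support this holds at every intensity, so overlap costs at most a constant factor. If instead $\hat h$ vanishes outside a compact band of volume less than $(d+1)\rho$, every $r\to0$ is unattainable.

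**Example 7** (Power-law spectra). Let $s(\xi)\asymp a(1+|\xi|)^{-k}$ with $k>1+d/2$, and let $\rho\ge1$ vary. On any fixed ball, $s'$ is at least of order $a\rho^{1/2-k/d}$. Outside a small ball, it is at most of order $a\rho^{1/2-k/d}|\xi|^{-k}$. Put
$$r^*=a^{-1}\rho^{(k-1)/d-1/2}.$$
Then $r$ is attainable if $r/r^*\to\infty$ and unattainable if $r/r^*\to0$. For Laplace peaks in white noise on the line, $r^*=\sqrt\rho/a$.

**Example 8** (Gaussian peaks). Gaussian peaks of fixed width $b$ in standard white noise have $s(\xi)=a\exp(-2\pi^2b^2|\xi|^2)$. Let $\xi_\rho$ be the radius of the ball of volume $(d+1)\rho$. Suppose that $a\to\infty$ and $2\pi^2b^2\xi_\rho^2/\log a\to c\in(0,\infty)$. Then
$$s'(\xi)=a^{\,1+o(1)-(c+o(1))|\xi|^2/\xi_1^2}.$$
Apply the theorems with balls of radius slightly above and slightly below $\xi_1$. If $c<1$, the tolerance $a^{-\kappa}$ is attainable for $0<\kappa<1-c$ and unattainable for $\kappa>1-c$. Thus the best accuracy is

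$$r^*=a^{-1+o(1)}\exp(2\pi^2b^2\xi_\rho^2). \tag{6}$$

The exponential factor is $\exp(2\pi^2b^2\rho^2)$ on the line and $\exp(6\pi b^2\rho)$ in the plane. If $c>1$, every tolerance that is small compared with the spacing of the peaks is unattainable. With a beam of area $\pi b^2$, as in Hogg (2001), the confusion limit in the plane is therefore asymptotic to $\frac16\log a$ sources per beam.

## 3. Discussion

The main assumptions are a known common shape, Poisson locations and continuously distributed amplitudes. If all amplitudes were equal and known, one would expect $d$ in place of $d+1$; the present proofs do not give this. Peaks of unequal unknown widths are also not covered. The periodic boundary is a convenient way of neglecting edge effects.

Conditions (C2) and (C3) are not exhaustive. They leave out the boundary cases in the examples, and they do not match for peaks so rough that $\int|\xi|^2s(\xi)^2d\xi$ diverges. The results are asymptotic, and the proofs use a zero-one law, so they give no numerical guarantee at a given SNR.

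For $d\ge2$ there is a gap between the volume $(d+1)\rho$ needed by Algorithm 1 and the volume $2^d\rho$ shown to suffice for Algorithm 4. We do not know the exact requirement of the convex method.

## 4. Technical details

### 4.1. Supporting results

We write w.h.p. for "with probability tending to one as $L\to\infty$." Positive constants $c,C$ may change from line to line and may depend on quantities already fixed in a proof. They never depend on $L$, $r$, $s$ or the realized configuration. The true locations are taken to be $\Lambda\cap U$, where $\Lambda$ is a Poisson process on $\mathbb R^d$. The cube of side $M$ centered at the origin is $Q_M$.

The spectrum of a function is the support of its Fourier transform. Let $H(\Omega)$ be the space of real functions in $L^2(\mathbb R^d)$ with spectrum in $\Omega$. Let $V(\Omega)$ be the space of real trigonometric polynomials on $U$ with frequencies in $\Omega$. Both carry the $L^2$ norm $\|\cdot\|$. The squares of an orthonormal basis sum to $|\Omega|$ in the first case, for compact $\Omega$, and to $\dim V(\Omega)/n$ in the second. Put $Df=(f,\nabla f)$.

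Divide $U$ into congruent cubes of side between 1 and 2, called *blocks*. W.h.p., $J\le2\rho n$ and the squared numbers of peaks in the blocks sum to at most $Cn$. By the Cauchy–Schwarz inequality, for every $\beta>0$,

$$\text{any }\beta n\text{ blocks contain at most }C\sqrt\beta\,n\text{ true peaks.} \tag{7}$$

Every $f\in V(\Omega)$ equals its convolution with a fixed Schwartz function. Hence

$$\sum_{\text{blocks }Q}\ \sup_Q\,(|f|^2+|\nabla f|^2+|\nabla^2f|^2)\le C\|f\|^2. \tag{8}$$

Finally, if $\Gamma$ is $1/K$-separated, then for all $t$ and all $M\ge0$,

$$\sum_{x\in\Gamma,\ |x-t|\ge M}(1+|t-x|)^{-d-1}\le\frac{C_K}{1+M}. \tag{9}$$

**Lemma 9.** *Let $\Omega_0$ be an open band with $|\Omega_0|>(d+1)\rho$. Almost surely, for every $x\in\mathbb R^d$ and $v\in\mathbb R^{d+1}$, there is a real Schwartz function $f$ with spectrum in $\Omega_0$ such that $Df(x)=v$ and $Df=0$ on $\Lambda\setminus\{x\}$.*

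*Proof.* Take a compact band $\Omega'\subset\Omega_0$ with $|\Omega'|>(d+1)\rho$. For a set $\Gamma$, let
$$\kappa(x,\Gamma)=\sup\{f(x)^2:\ f\in H(\Omega'),\ \|f\|\le1,\ Df=0\text{ on }\Gamma\}.$$
This is the squared norm of the projection of the reproducing kernel at $x$ onto the subspace defined by $\Gamma$. It is continuous in $x$ and decreasing in $\Gamma$. For finite $\Gamma$, the function $|\Omega'|-\kappa(\cdot,\Gamma)$ is a sum of squares of at most $(d+1)\#\Gamma$ orthonormal functions.

Take $\Gamma=\Lambda\cap Q_N$ and integrate over $x\in Q_{N-M}$. For such $x$, $\Gamma$ contains $\Lambda\cap(x+Q_M)$. By stationarity,
$$(N-M)^d\,\bigl[\,|\Omega'|-\mathrm E\kappa(0,\Lambda\cap Q_M)\bigr]\le(d+1)\rho N^d.$$
Let $N\to\infty$ and then $M\to\infty$. Decreasing projections converge strongly, so $\mathrm E\kappa(0,\Lambda)\ge|\Omega'|-(d+1)\rho>0$.

Let $\mathcal Z$ be the set of common zeros of all $f\in H(\Omega')$ for which $Df$ vanishes at all but finitely many points of $\Lambda$. This is a stationary random closed set. It meets a closed ball exactly when the minimum of $\kappa(\cdot,\Lambda\setminus Q_N)$ over the ball is zero for every $N$. This is a tail event, so its probability is zero or one. Since $\mathrm P(0\notin\mathcal Z)>0$, the probability is zero for a small ball about the origin. By stationarity, $\mathcal Z$ is almost surely empty.

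Given $x$, we can therefore find $f_0\in H(\Omega')$ with $f_0(x)=1$ and $Df_0=0$ on $\Lambda$ outside a finite set $\Gamma$. Let $\phi$ be a real Schwartz function with $\phi(0)=1$ and spectrum in a sufficiently small ball. Take $f=f_0P\phi(\cdot-x)$, where the polynomial $P$ has $DP=0$ on $\Gamma\setminus\{x\}$ and $DP(x)$ is chosen to make $Df(x)=v$. ∎

Given $\Omega_0$, a *$K$-bump at $x$* is a real function with spectrum in $\bar\Omega_0$ whose derivatives of order zero, one and two are bounded by $K(1+|t-x|)^{-d-1}$. Call $\lambda\in\Lambda$ *$K$-regular* if:

- its distance from the rest of $\Lambda$ is at least $1/K$;
- there are $K$-bumps $f_{\lambda,0},\dots,f_{\lambda,d}$ at $\lambda$ such that the vectors $Df_{\lambda,i}(\lambda)$ form the standard basis and $Df_{\lambda,i}=0$ on $\Lambda\setminus\{\lambda\}$.

The $K$-bumps at a point form a compact family under locally uniform convergence, so this property and the similar one used below are universally measurable.

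By Lemma 9, every point is $K$-regular for some $K$. Hence the intensity of the points that are not $K$-regular tends to zero as $K\to\infty$. Let $G_K$ consist of the $K$-regular points in $U$ at distance at least $\sqrt L$ from the faces of $U$. By the ergodic theorem, for every $\beta>0$ there is a $K$ such that, w.h.p.,

$$J-\#G_K\le\beta n. \tag{10}$$

**Lemma 10.** *Let $L$ be large in terms of $K$. For every array $v=(v_\lambda)_{\lambda\in G_K}$ of vectors in $\mathbb R^{d+1}$, there is an $f\in V(\bar\Omega_0)$ with $Df(\lambda)=v_\lambda$ on $G_K$ and $\|f\|\le C_K|v|$.*

*Proof.* Let $f$ be the periodization of $\sum v_{\lambda,i}f_{\lambda,i}$. By (9) and Schur's test, $\|f\|\le C_K|v|$. Nontrivial periodic translates of $G_K$ lie at distance at least $\sqrt L$ from $U$. By the same test, the map $v\mapsto(Df(\lambda))_{\lambda\in G_K}$ is within $C_KL^{-1/2}$ of the identity in operator norm. Inverting it gives the result. ∎

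With the same proofs, Lemmas 9 and 10 and the bound (10) hold for values alone. That is, $Df$ may be replaced by $f$ throughout, under the weaker condition $|\Omega_0|>\rho$.

**Lemma 11.** *Let $B$ be a fixed ball centered at the origin and let $E\subset U$ be finite. Let $(g_i)$ be an orthonormal basis of $\{g\in V(B):g=0\text{ on }E\}$, and put*
$$\chi=\frac{n}{\dim V(B)}\sum_ig_i^2.$$
*Then $0\le\chi\le1$, and $\chi\ge1/2$ outside at most $C\,\#E$ blocks, where $C$ depends only on $B$.*

*Proof.* The function $1-\chi$ is $n/\dim V(B)\le C$ times a sum of squares of at most $\#E$ orthonormal elements of $V(B)$. By (8), its suprema over the blocks sum to at most $C\,\#E$. ∎

### 4.2. FDR and power

Let $\Omega$ be as in (C2). For two measures $\nu,\nu'$, let $e\in V(\Omega)$ be the projection of $\nu'-\nu$, so that $\int f\,d(\nu'-\nu)=\int_Ufe$ for $f\in V(\Omega)$. Call the pair *$\varepsilon$-close* if

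$$\|e\|\le\varepsilon\sqrt n. \tag{11}$$

This implies $\int_U|e|\le\varepsilon n$.

For $\nu'=\nu$, the left side of (3) is the sum of the first $m_\omega$ terms of an i.i.d. $\chi^2_1$ sequence. By the strong law of large numbers, $\nu$ is acceptable w.h.p. Now apply (3) to a ball containing $\Omega$. W.h.p., every acceptable measure is $\varepsilon$-close to $\nu$, with
$$\varepsilon=C/\inf_\Omega s=o(r).$$

Fix an open band $\Omega_0$ and a centered ball $B$ with $|\Omega_0|>(d+1)\rho$ and $\bar\Omega_0+B\subset\Omega$. Bumps and regular points refer to $\Omega_0$. We first identify the peaks roughly.

**Lemma 12.** *Fix $K$ and $\beta,r_0\in(0,1)$, and let $\varepsilon\to0$. W.h.p., every configuration $\nu'$ that has at most $J$ atoms and is $\varepsilon$-close to $\nu$ has an atom within $r_0$ of all but $3\beta n$ points of $G_K$.*

*Proof.* Put $\eta=\varepsilon+L^{-1/2}$ and regard $U$ as a subset of $\mathbb R^d$. Consider $K_0$-bumps $f_x$ centered on a $1/K_0$-separated subset of $U$ at distance at least $\sqrt L/2$ from the faces. Their periodizations lie in $V(\Omega)$. By (9), the absolute values of the periodizations sum to at most $C_{K_0}$, and their absolute differences from the $f_x$ sum to at most $C_{K_0}L^{-1/2}$ on $U$. Thus any $\varepsilon$-close pair of configurations, each with at most $2\rho n$ atoms, satisfies

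$$\sum_x\Bigl|\int f_x\,d(\nu'-\nu)\Bigr|\le C_{K_0}\eta n. \tag{12}$$

Suppose that some $\nu'$ as in the statement misses more than $3\beta n$ points of $G_K$.

(1) *There are many stray atoms.* Call an atom of $\nu'$ stray if its distance from $\Lambda$ is at least $r_1$, where $r_1<r_0$. Let $\lambda$ be a missed point with no stray atom within distance $M$. Each atom $x$ of $\nu'$ within distance $M$ of $\lambda$ is then within $r_1$ of a zero of $f_{\lambda,0}$, so
$$|f_{\lambda,0}(x)|\le C_Kr_1(1+|x-\lambda|)^{-d-1}.$$
On the other hand, $\int f_{\lambda,0}\,d\nu\ge1$. Summing over these $\lambda$ and using (9) and (12), their number is at most $C_K(r_1+M^{-1}+\eta)n$. Fix $r_1$ and $M$ so that this is at most $\beta n$ for large $L$.

For $\lambda\in\Lambda$, consider the compact set of points $x$ with $|x-\lambda|\le M$ and $\operatorname{dist}(x,\Lambda)\ge r_1$. By Lemma 9 and compactness, there is a finite $K_1$ such that every such $x$ has a $K_1$-bump $g_x$ with
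$$g_x(x)=1,\qquad Dg_x=0\text{ on }\Lambda.$$
As in (10), a single fixed $K_1$ serves w.h.p. for all but $\beta n$ points of $\Lambda\cap U$. So at least $\beta n$ points of $G_K$ lie within $M$ of a stray atom that has such a bump.

Let $E$ be a maximal $M_1$-separated set of these atoms. By (9), we may fix $M_1\ge1$ so that
$$\sum_{x\in E\setminus\{x'\}}|g_x(x')|\le1/2\qquad\text{for all }x'\in E.$$
At least $\beta n$ points of the separated set $G_K$ lie within $M+M_1$ of $E$. Hence $\#E\ge c_0n$ for a constant $c_0>0$.

(2) *Stray atoms reduce the dimension.* By (10), fix $K_2$ so that w.h.p. $(d+1)(J-\#G_{K_2})\le c_0n/2$. Let $p$ be the vector of all amplitudes and locations of the pair $(\nu,\nu')$. Call a coordinate *dependent* if it belongs to a true peak in $G_{K_2}$, or is the amplitude of an atom in $E$. Call the others *free*. Since $\nu'$ has at most $J$ atoms, there are at most $N-c_0n/2$ free coordinates, where $N=(d+1)J$.

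Keep the functions $f_{\lambda,i}$ for $\lambda\in G_{K_2}$ and $g_x$ for $x\in E$ fixed. For another parameter vector $q$, let $F(q)$ list their integrals against $\nu'_q-\nu_q$. At $p$, the Jacobian of $F$ in the dependent coordinates is block triangular, because $Dg_x=0$ on $\Lambda$. One diagonal block is a diagonal matrix with entries $-1$ and $-\theta_\lambda$. The other is $(g_x(x'))_{x,x'\in E}$.

We use the $\ell_1$ operator norm. By (9), the full Jacobian has norm at most $C$, and it changes by at most $C\delta$ on the cube $|q-p|_\infty\le\delta\le1$. The block triangular matrix above has an inverse of norm at most $C$. Hence, for a small constant $\delta$ and all $q,\tilde q$ in that cube,

$$|q-\tilde q|_1\le C\bigl(|F(q)-F(\tilde q)|_1+|q_{\rm free}-\tilde q_{\rm free}|_1\bigr). \tag{13}$$

By (12), $|F(q)|_1\le C\eta n$ whenever $q$ describes an $\varepsilon$-close pair. So two such vectors in the cube, whose free coordinates differ by at most $\eta$ each, are within $\ell_1$ distance $C_1\eta n$.

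(3) *Counting.* Partition $U\times[1,A]$ into $O(n)$ ordered boxes with sides at most $\delta$. List the atoms of each configuration in the order of their boxes. Every pair with at most $2\rho n$ atoms in each member then lies in one of $e^{Cn}$ products of boxes.

Call a product *thin* if its $\varepsilon$-close pairs can be covered by $(2/\eta)^{N-c_0n/2}$ balls of $\ell_1$ radius $C_1\eta n$. This is a deterministic property. Part (2) shows that the product containing $p$ is thin.

The projection of one ball onto the coordinates of $\nu$ has volume at most $(2C_1\eta n)^N/N!\le\eta^Ne^{2C_1n}$. The probability that $\nu$ has $J$ atoms and, in some order, belongs to a given set of volume $v$ is at most $C^Jv$. So the probability that $\nu$ is the first member of an $\varepsilon$-close pair in a thin product is at most
$$e^{Cn}\eta^{c_0n/2},$$
which tends to zero. ∎

*Proof of Theorem 2.* Fix $\beta\in(0,1)$, take $K$ as in (10), and let $r_0<1/(2K)$ be small. W.h.p., $\hat\nu$ has at most $J$ atoms and is $\varepsilon$-close to $\nu$. By Lemma 12, there is a set $G\subset G_K$ with $\#G\ge J-4\beta n$ whose points $\lambda$ have distinct partners $\lambda'$ in $\hat\nu$ within distance $r_0$. Write $\theta'_\lambda$ for the weight of $\lambda'$. Let $E$ contain the locations of all other atoms of $\nu$ and $\hat\nu$, so that $\#E\le8\beta n$.

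Take $g\in V(B)$ vanishing on $E$, and put
$$v_\lambda=\theta'_\lambda\,g(\lambda')(\lambda'-\lambda),\qquad\lambda\in G.$$
Lemma 10 gives $f\in V(\bar\Omega_0)$ with $f(\lambda)=0$ and $\nabla f(\lambda)=v_\lambda$ on $G$, and $\|f\|\le C_K|v|$. The product $fg$ lies in $V(\Omega)$ and vanishes on $G\cup E$. By Taylor's formula and (8),
$$\int_Ufge=\sum_{\lambda\in G}\theta'_\lambda g(\lambda')f(\lambda')\ge|v|^2-Cr_0\sum_{\lambda\in G}|v_\lambda|\sup_{B_{r_0}(\lambda)}|\nabla^2f|\ge(1-C_Kr_0)|v|^2.$$
Fix $r_0$ so that $C_Kr_0\le1/2$. The left side is at most $\|f\|\,\|ge\|$, and therefore $|v|^2\le C_K\|ge\|^2$.

Sum this inequality over the basis $(g_i)$ of Lemma 11. Since $\theta'_\lambda\ge1$,
$$\sum_{\lambda\in G}\chi(\lambda')|\lambda'-\lambda|^2\le C_K\int_U\chi e^2\le C_K\varepsilon^2n.$$
As $\varepsilon=o(r)$, only $o(n)$ points have both $\chi(\lambda')\ge1/2$ and $|\lambda'-\lambda|>r$. If $\chi(\lambda')<1/2$, then $\lambda$ lies in or next to one of $C\beta n$ blocks. By (7), there are at most $C\sqrt\beta\,n$ such points, with $C$ independent of $\beta$ and $K$.

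Thus, w.h.p., $J-C\sqrt\beta\,n\le W\le R\le J$. Since $J/n\to\rho$ in probability and $\beta$ is arbitrary, the theorem follows. ∎

### 4.3. The convex version

*Proof of Theorem 5.* As before, w.h.p. $\hat\nu$ is $\varepsilon$-close to $\nu$ with $\varepsilon=o(r)$. Since $0\in\Omega$, we have $\hat\nu(U)=\nu(U)+o(n)$. Choose an open band $\Omega_0$ and a closed centered ball $B$ with $|\Omega_0|>\rho$ and $\bar\Omega_0+2B\subset\Omega/2$.

Fix $\beta\in(0,1)$, and apply (10) and Lemma 10 for values alone. For each $\lambda\in G_K$ we obtain $u_\lambda\in V(\bar\Omega_0)$, of bounded norm, equal to one at $\lambda$ and zero on the rest of $G_K$. Let $\chi$ be given by Lemma 11, with $E$ the set of true locations outside $G_K$. Let $\psi$ be the periodization of a real Schwartz function with spectrum in $B$ and value one at the origin. Put
$$w_\lambda(t)=\chi(t)\,u_\lambda(t)^2\,\psi(t-\lambda)^2.$$
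This function is nonnegative, has bounded gradient and vanishes at every other true location. By (7), $w_\lambda(\lambda)\ge1/3$ for all but $C\sqrt\beta\,n$ peaks.

Multiply $w_\lambda$ by each of the functions
$$1,\qquad\frac L{2\pi}\sin\frac{2\pi(t_i-\lambda_i)}L\quad(1\le i\le d),\qquad\sum_i\frac{L^2}{\pi^2}\sin^2\frac{\pi(t_i-\lambda_i)}L.$$
By convexity of $\Omega$, the products lie in $V(\Omega)$ for large $L$. Their absolute values have a bounded sum over $\lambda\in G_K$. By (11) and Markov's inequality, their integrals against $\hat\nu-\nu$ are $O(\varepsilon)$, except for $\beta n$ values of $\lambda$.

Represent $t-\lambda$ in $U$. The middle functions are $t_i-\lambda_i+O(|t-\lambda|^2)$, and the last is comparable to $|t-\lambda|^2$. So for $\lambda$ in a set $G$ with $\#G\ge J-C\sqrt\beta\,n$, we have $w_\lambda(\lambda)\ge1/3$ and
$$\int w_\lambda\,d\hat\nu=\theta_\lambda w_\lambda(\lambda)+O(\varepsilon),\qquad\int(t-\lambda)w_\lambda\,d\hat\nu=O(\varepsilon),\qquad\int|t-\lambda|^2w_\lambda\,d\hat\nu=O(\varepsilon).$$

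Fix $\gamma<1/(10K)$ so small that $w_\lambda\ge1/4$ on $B_{5\gamma}(\lambda)$. The last bound controls the contribution from outside $B_\gamma(\lambda)$. It also controls the error made by replacing $w_\lambda(t)$ with $w_\lambda(\lambda)$ inside $B_{5\gamma}(\lambda)$. Hence, for every Borel set $\mathcal B$ between these two balls,
$$\hat\nu(\mathcal B)=\theta_\lambda+o(1),\qquad\int_{\mathcal B}(t-\lambda)\,d\hat\nu=O(\varepsilon),$$
uniformly over $\lambda\in G$.

In particular, $\lambda$ qualifies in step 2 of Algorithm 4, so a chosen point $t$ lies within $4\gamma$ of it. The annulus between the two balls has mass $o(1)$, which forces $|t-\lambda|\le2\gamma$. Taking $\mathcal B=B_{3\gamma}(t)$ shows that the reported centroid is within $O(\varepsilon)=o(r)$ of $\lambda$. Thus $W\ge\#G$.

At most one chosen point lies within $2\gamma$ of each $\lambda\in G$. The remaining chosen points carry disjoint balls of mass at least $1/2$ that avoid $\bigcup_{\lambda\in G}B_\gamma(\lambda)$. The mass outside this union is at most $A(J-\#G)+o(n)$. Hence $R\le\#G+C\sqrt\beta\,n$. These bounds hold for all sufficiently small $\gamma$, with $C$ independent of $\beta$, and $\beta$ is arbitrary. ∎

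### 4.4. The limit of detection

The aim is to show that small movements of the other peaks can imitate a movement of a typical peak inside the band. Write $\Lambda_\delta$ for the points of $\Lambda$ at distance at least $\delta$ from all the others. In this section $M$ is an integer.

**Lemma 13.** *Let $\Omega_1$ be a compact band with $|\Omega_1|<(d+1)\rho$, and let $\beta>0$. There are $\delta,\eta,c>0$ such that, for large $M$, the following holds outside an event of probability at most $e^{-cM^d}$ determined by $\Lambda\cap Q_{M+2}$. Every subspace of $H(\Omega_1)$ whose elements satisfy*

$$\int_{Q_M}u^2\ge\tfrac12\|u\|^2,\qquad\sum_{\lambda\in\Lambda_\delta\cap Q_M}|Du(\lambda)|^2\le\eta\|u\|^2 \tag{14}$$

*has dimension at most $16\beta M^d$.*

*Proof.* Take an open band $\Omega_0\supset\Omega_1$, with boundary of measure zero, such that
$$(d+1)\rho<|\Omega_0|<(d+1)\rho+\beta.$$
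Define regular points using $\Omega_0$. Choose $K\ge1$ so that the points that are not $K$-regular have intensity at most $\beta/(d+1)$, and put $\delta=1/K$.

Let $S$ be the operator on $H(\bar\Omega_0)$ whose quadratic form is the sum in (14). For $f=\sum v_{\lambda,i}f_{\lambda,i}$, summed over the regular points in $Q_M$,
$$\langle Sf,f\rangle=|v|^2\ge\eta_0\|f\|^2,$$
where $\eta_0>0$ depends only on $K$. So the number $N$ of eigenvalues of $S$ that are at least $\eta_0$ satisfies $\mathrm EN\ge[(d+1)\rho-\beta]M^d$.

Changing $\Lambda$ in one unit cube changes a bounded number of points of $\Lambda_\delta$. It therefore changes $S$ by an operator of bounded rank, and $N$ by a bounded amount. By the bounded differences inequality,
$$N\ge[(d+1)\rho-2\beta]M^d$$
outside an event of probability at most $e^{-cM^d}$.

Let $e_1,\dots,e_N$ be the corresponding orthonormal eigenfunctions, and let $k$ be the inverse Fourier transform of the indicator of $\Omega_0$. Then
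$$\sum_ie_i(t)^2\le\eta_0^{-1}\sum_{\lambda\in\Lambda_\delta\cap Q_M}|Dk(t-\lambda)|^2.$$
Since $Dk\in L^2$ and $\Lambda_\delta$ is separated, the integral of the right side outside $Q_M$ is $o(M^d)$, uniformly in $\Lambda$. Let $\Pi$ project onto the orthogonal complement of the $e_i$ in $H(\bar\Omega_0)$. For large $M$, the Hilbert–Schmidt norm satisfies
$$\|\mathbf 1_{Q_M}\Pi\|_{\rm HS}^2=|\Omega_0|M^d-N+o(M^d)\le4\beta M^d.$$

Put $\eta=\eta_0/25$. A unit vector satisfying (14) has $\|u-\Pi u\|\le1/5$, and hence $\|\mathbf 1_{Q_M}\Pi u\|\ge2^{-1/2}-1/5>1/2$. Summing the squares over an orthonormal family in the subspace gives the result. ∎

The next step shows that one function that nearly vanishes on the peaks would generate a large space of such functions.

**Lemma 14.** *Let $\Omega$ be a compact band with $|\Omega|<(d+1)\rho$. There are $\delta,c,C>0$ such that, for large $M$, the following holds outside an event of probability at most $e^{-cM^d}$ determined by $\Lambda\cap Q_{M+2}$. Every real trigonometric polynomial $f$ with frequencies in $\Omega$ satisfies*

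$$f(0)^2\le e^{CM}\sum_{\lambda\in\Lambda_\delta\cap Q_M}|Df(\lambda)|^2+e^{-cM}\int_{\mathbb R^d}\frac{f(t)^2\,dt}{(1+|t|)^{d+1}}. \tag{15}$$

*Proof.* Choose a closed centered ball $B$ such that $\Omega_1=\Omega+B$ has volume less than $(d+1)\rho$. Let $\phi$ be a real Schwartz function with spectrum in $B$ and $\phi(0)=1$. Choose $M_0$ such that $|\phi(t)|\le e^{-1}(1+|t|)^{-1}$ outside $Q_{M_0}$. Put $l=\lfloor M/M_0\rfloor$ and $k=\lfloor\alpha l\rfloor$, where $\alpha<1/e$ is fixed below.

It is enough to prove (15) with $e^{-l}$ in place of $e^{-cM}$. Suppose that this fails for some $f$, normalized by $f(0)=1$. For a real polynomial $P$ of degree at most $k$, put
$$g(t)=P(t/k)\,\phi(t/l)^l,\qquad u=fg\in H(\Omega_1).$$
These functions $u$ form a space of dimension at least $k^d/d!$. We verify (14) for them, scaling $P$ so that the absolute values of its coefficients sum to one.

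Mahler (1962) showed that, for such a polynomial, the mean of $\log|P|$ over $|z_1|=\dots=|z_d|=1$ is at least $-dk\log2$. By Jensen's inequality in each variable, the means of $\log|f(z)|$ and $\log|\phi(z/l)|$ over $|z_1|=\dots=|z_d|=k$ are nonnegative. Hence $|u(z)|\ge2^{-dk}$ at some point of the latter torus. The Fourier inversion formula gives $|u(z)|\le C'e^{C'|\operatorname{Im}z|}\|u\|$. Therefore
$$\|u\|\ge e^{-C_1k},$$
with $C_1$ depending only on $\Omega_1$.

We also have $|P(t/k)|\le(l/k)^k(1+|t|/l)^k$. So outside $Q_M$, for large $M$,
$$g(t)^2\le(l/k)^{2k}e^{-2l}\,l^{d+1}(1+|t|)^{-d-1}.$$
Because the inequality fails, the integral in (15) is less than $e^l$. Fix $\alpha$ so that $\alpha[C_1+\log(1/\alpha)]\le1/4$. Then
$$\int_{\mathbb R^d\setminus Q_M}u^2\le l^{d+1}e^{-l/2}\|u\|^2\le\tfrac12\|u\|^2.$$

Now choose $\beta$ with $16\beta M^d<k^d/d!$ for large $M$, and take $\delta$ and $\eta$ from Lemma 13. On $Q_M$ we have $|Dg|\le e^{C_2M}$, while the sum in (15) is less than $e^{-CM}$. If $C$ is large enough, the second inequality in (14) also holds. This contradicts Lemma 13 outside its exceptional event. ∎

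From now on, distances are measured on the torus $U$. Let $\Omega$ be as in Lemma 14, and put $m=\dim V(\Omega)\le Cn$. For a finite set $\Gamma\subset U$, define an operator $S_\Gamma$ on $V(\Omega)$ by
$$\langle S_\Gamma f,f\rangle=\sum_{\lambda\in\Gamma}|Df(\lambda)|^2.$$

**Lemma 15.** *Let $\Gamma$ consist of the true locations at distance at least $\delta$ from all the others. For every $\beta>0$ there is a $C_0$ such that, for large $L$,*
$$\mathrm P(\det S_\Gamma\ge e^{-C_0n})\ge1-\beta.$$

*Proof.* Let $M_1\le M\le M_2$, where $M_1$ is a large constant and $M_2=\lfloor L\rfloor-2$. The translate of (15) centered at $x$ holds for all $x\in U$ outside a random set $\mathcal B_M$, with $\mathrm E|\mathcal B_M|\le ne^{-cM}$. Integrating it gives
$$\int_{U\setminus\mathcal B_M}f^2\le M^de^{CM}\langle S_\Gamma f,f\rangle+C'e^{-cM}\|f\|^2.$$
So a unit eigenfunction with eigenvalue at most $e^{-2CM}$ has at least half of its squared norm on $\mathcal B_M$. The squares of an orthonormal basis sum to $m/n$. Hence the number $N_M$ of such eigenvalues is at most $2m|\mathcal B_M|/n$, and $\mathrm EN_M\le2me^{-cM}$.

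In particular $N_{M_2}=0$ w.h.p., and then
$$-\log\det S_\Gamma\le2C\Bigl(M_1m+\sum_{M=M_1}^{M_2}N_M\Bigr).$$
The right side has expectation $O(n)$. Markov's inequality completes the proof. ∎

We use the following theorem of Kouchnirenko (1976) and Bernstein (1975). If $N$ Laurent polynomials in $N$ variables have all their exponent vectors in a convex body $\Delta$, then they have at most $N!\operatorname{vol}(\Delta)$ isolated common zeros in $(\mathbb C\setminus\{0\})^N$. We also use the elementary fact that a ball of radius $\varepsilon x$ in $\mathbb R^k$ has volume at most $\varepsilon^ke^{\pi x^2}$.

**Lemma 16.** *Fix $\delta$ and $C_0$. Let $\mathcal R$ be a product of $J'$ boxes in $U\times[1,A]$, with sides at most $\varepsilon$, whose location parts are at mutual distances at least $\delta/2$. Put $N=(d+1)J'$. For $p\in\mathcal R$, let $\Gamma(p)$ be the set of locations and let $X(p)$ be the projection of the configuration onto $V(\Omega)$. Then, for every Borel set $\mathcal A\subset V(\Omega)$,*
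$$\operatorname{vol}\{p\in\mathcal R:\ X(p)\in\mathcal A,\ \det S_{\Gamma(p)}\ge e^{-C_0n}\}\le e^{Cn}\varepsilon^{N-m}\operatorname{vol}(\mathcal A).$$

*Proof.* Separation gives $N\le Cn$. We may assume $N\ge m$, since otherwise the determinant is zero.

There is a fixed centered ball $B'\supset\Omega$ such that values and gradients on any $\delta/2$-separated set can be interpolated in $V(B')$ with bounded norm. To see this, take an even band-limited Schwartz function $\phi$ with $\phi(0)=1$. Periodize the functions $\phi(b(t-\tau_j))$ and $(t-\tau_j)_i\phi(b(t-\tau_j))$, with $b$ a large constant, and argue as in Lemma 10.

Write the projection of the configuration onto $V(B')$ as $(X,\tilde X)$, in orthonormal coordinates, and its Jacobian as $(T,\tilde T)$. By this interpolation property and (8),
$$c|v|^2\le|Tv|^2+|\tilde Tv|^2\le C|v|^2.$$
Also $TT^*\ge S_{\Gamma(p)}$, because the amplitudes are at least one.

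For a set $I$ of $N-m$ coordinates of $\tilde X$, let $\Psi_I=(X,\tilde X_I)$. Let $p$ satisfy the determinant condition, and let $\tilde T_0$ be the restriction of $\tilde T$ to $\ker T$. The Cauchy–Binet formula gives
$$\sum_I(\det\Psi_I'(p))^2=\det(TT^*)\det(\tilde T_0^*\tilde T_0)\ge e^{-Cn}.$$
There are at most $e^{Cn}$ sets $I$, so $|\det\Psi_I'(p)|\ge e^{-Cn}$ for one of them.

The equation $\Psi_I(p)=x$ is a system of $N$ Laurent polynomials in the variables $\theta_j$ and $\exp(2\pi i\tau_{jk}/L)$. Each monomial involves at most one peak. Its exponent vector therefore lies in the cross-polytope
$$|\alpha_{\rm amp}|_1+|\alpha_{\rm loc}|_1/(C_1L)\le2,$$
which has volume $4^N(C_1L)^{dJ'}/N!$. Real solutions with nonzero Jacobian are isolated complex solutions. The system is invariant under permutations of the peaks, and the $J'!$ permuted copies of $\mathcal R$ are disjoint. So the number of such solutions in $\mathcal R$ is at most
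$$4^NC_1^{dJ'}n^{J'}/J'!\le e^{Cn}.$$

Finally, $\tilde X_I(\mathcal R)$ lies in a ball of radius $C\varepsilon\sqrt n$, which has volume at most $e^{Cn}\varepsilon^{N-m}$. Apply the change of variables formula to each $\Psi_I$ on the set where its Jacobian determinant is at least $e^{-Cn}$ in absolute value, and sum over $I$. ∎

*Proof of Theorem 3.* We may assume $0\in\Omega$. By (C1) and (C3), there is a sequence $\varepsilon\to0$ such that
$$r/\varepsilon\to0,\qquad\varepsilon^2\sum_{\xi\notin\Omega}(1+|\xi|^2)s(\xi)^2\le n.$$
Choose $\rho_1<\rho$ with $|\Omega|<(d+1)\rho_1$. By independent thinning, write $\nu=\nu_1+\nu_2$, where $\nu_1$ has intensity $\rho_1$. We apply Lemmas 14 and 15 to $\nu_1$, which fixes $\delta$.

(1) *Conditioning.* Partition $U\times[1,A]$ by a grid with sides in $[\varepsilon/2,\varepsilon]$. Let $\mathcal F$ record the boxes of all peaks of $\nu_1$ and of $\nu_2$. Given $\mathcal F$, the peaks are independent. Each has a uniform location in its box and joint density at most $C\varepsilon^{-d-1}$.

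Call a peak of $\nu_1$ *movable* if its location box is at distance at least $\delta/2$ from those of the other peaks of $\nu_1$. Let $\Gamma$ be the set of movable locations. For large $L$, it contains the set in Lemma 15.

Put $\bar X(\xi)=\mathrm E[X_\nu(\xi)\mid\mathcal F]$. The conditional variance of $X_\nu(\xi)$ is at most $C\varepsilon^2(1+|\xi|^2)J/n$. Let $X$ and $\bar X$ denote the parts in $\Omega$, viewed as elements of $V(\Omega)$. For $\xi\notin\Omega$, put
$$v(\xi)=s(\xi)[X_\nu(\xi)-\bar X(\xi)],\qquad Z'(\xi)=v(\xi)+Z(\xi).$$
Then $\mathrm E\|X-\bar X\|^2\le C\varepsilon^2n$ and $\mathrm E|v|^2\le Cn$. Given $\nu_1$ and $\nu_2$, the law of $Z'$ has density $\ell=\exp(\langle v,Z'\rangle-|v|^2/2)$ with respect to white noise, and $\mathrm E|\log\ell|\le Cn$.

Fix $\beta>0$. By Lemma 15 and Markov's inequality, for large $C_0$ and $L$ the event
$$\mathcal G=\{\det S_\Gamma\ge e^{-C_0n},\ \ \|X-\bar X\|\le C_0\varepsilon\sqrt n,\ \ \ell\le e^{C_0n}\}$$
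has probability at least $1-\beta$.

(2) *Comparison with uninformative data.* Let $\zeta$ consist of the noise inside $\Omega$ and any randomization used by the procedure. The reported points are a function of $(\mathcal F,X,Z',\zeta)$.

Define a law $\mathrm P_0$ under which $(\mathcal F,\nu_2,\zeta)$ has its true distribution. Given these, let $X$ be uniform on the ball in the definition of $\mathcal G$, and let $Z'$ be independent white noise. We claim that every event $\mathcal E$ determined by $(\mathcal F,\nu_2,X,Z',\zeta)$ satisfies

$$\mathrm P(\mathcal E\cap\mathcal G)\le e^{Cn}\,\mathrm P_0(\mathcal E). \tag{16}$$

Indeed, on $\mathcal G$, replacing $Z'$ by independent white noise costs a factor of at most $e^{C_0n}$. Now condition on $\mathcal F$ and on everything except the $N$ coordinates of the movable peaks. These have joint density at most $e^{Cn}\varepsilon^{-N}$. By Lemma 16, the law of $X$ restricted to the determinant condition has density at most $e^{Cn}\varepsilon^{-m}$. The ball has volume at most $e^{Cn}\varepsilon^m$. This proves (16).

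(3) *Few peaks are covered.* Call a peak covered if it lies within $r$ of a reported point. Fix $K$ and $\alpha>0$. Let $\mathcal E$ be the event that $R\le Kn$ and that at least $\alpha n$ peaks of $\nu_2$, each alone in its location box, are covered.

Under $\mathrm P_0$, given $\mathcal F$ and the reported points, these peaks are covered independently. If $R\le Kn$, their probabilities of being covered sum to at most $Kn(4r/\varepsilon)^d$. The Chernoff bound gives, for large $L$,
$$\mathrm P_0(\mathcal E)\le\bigl[eK(4r/\varepsilon)^d/\alpha\bigr]^{\alpha n}.$$
Since $r/\varepsilon\to0$, (16) gives $\limsup\mathrm P(\mathcal E)\le\beta$. As $\beta$ is arbitrary, $\mathrm P(\mathcal E)\to0$.

Because $\varepsilon\to0$, the fraction of peaks that share a location box tends to zero in probability. Moreover, given $\nu$ and the reported points, each peak belongs to $\nu_2$ independently with probability $1-\rho_1/\rho$. Hence, for every $K$,
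$$\frac Wn\,\mathbf 1\{R\le Kn\}\to0\qquad\text{in probability.}$$

If $R>Kn$, the false discovery proportion is at least $1-J/(Kn)$. Therefore, by (4),
$$\mathrm{Power}-\mathrm{FDR}\le\mathrm E\left[\frac W{J\vee1}\,\mathbf 1\{R\le Kn\}\right]+\frac\rho K.$$
Let $L\to\infty$ and then $K\to\infty$. ∎
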